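# Client Disagreement Cancels: A Short Convergence Proof for Federated Multi-Objective Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated alignment of language models must balance several objectives without transmitting one gradient per objective. The FIRM method of Nourzad et al. (2025) lets each client choose its own objective weights. Its convergence proof shows that these weights stay close across clients, using a perturbation analysis of a regularized quadratic program. We give a short proof that never compares the weights of two clients. When all gradient errors are measured from one common matrix, the disagreement cancels exactly, and convexity reduces the rest to a single-objective estimate. The argument recovers the full stated rate, including the linear speedup in the number of clients. It also removes the disagreement term, so the bound depends on neither the number of objectives nor the regularization parameter.

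## 1. Introduction

Aligning a language model involves competing goals, such as helpfulness and harmlessness. When the data are spread over many clients, resolving this competition at a server is expensive, because the server needs information about every objective's gradient (Yang et al., 2023; Askin et al., 2024). Nourzad et al. (2025) move the decision to the clients. In their method, FIRM, each client weights its gradients by solving a regularized Multiple-Gradient Descent Algorithm (MGDA) subproblem (Désidéri, 2012), and the server averages the models.

Their main result, Theorem 4.5, concerns the actor-critic version TFIRM. With $C$ clients, $M$ objectives, batch size $B$, $K$ local steps, step size $\alpha$ and regularization $\beta$, it states that

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathbf J(\bar\theta_t)\lambda_t\|^2
=\mathcal O\!\left(\frac{\log T}{\alpha T}+\frac1{CB}+\sqrt{\zeta_{\rm approx}}+\sqrt{\varepsilon_{\rm critic}}+\zeta^2+\alpha^2K^2+\frac{\sqrt{M^3}}{\beta\sqrt B}\,\alpha K\right).
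\tag{1}
$$

Here $\zeta_{\rm approx}$, $\varepsilon_{\rm critic}$ and $\zeta$ measure approximation error, critic error and client heterogeneity. The last term accounts for clients choosing different weights, and bounding it is the main work of their proof, the only earlier one we know. This raises a question: *Does convergence require the clients' weights to agree at all?*

Our **main contribution** is a short proof showing that it does not. For any matrix $H$, the average of $H\lambda^1,\dots,H\lambda^C$ equals $H$ applied to the average weight, however far apart the weights are. We take $H$ to be the true global gradient matrix, and no disagreement term arises. The only outside results the proof needs are the policy gradient theorem and textbook inequalities.

As a **consequence**, we obtain a stronger bound than (1). The last term disappears, the two square roots become first powers, and $\beta=0$ is allowed.

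**Other related works.** Appendix A discusses earlier work and credits the standard steps in our argument.

## 2. Problem Formulation

**1) Federated Workflow.** Client $c\in[C]$ interacts with a Markov decision process with transition kernel $P_c$, initial law $\xi_c$ and an $M$-dimensional reward. All clients use the policy class $\pi_\theta$, $\theta\in\mathbb R^d$, with score $\psi_\theta=\nabla_\theta\log\pi_\theta$. A *transition* is a tuple $x=(s,a,r,s')$. We write $\|\cdot\|$ for the Euclidean norm and $\Delta_M$ for the probability simplex.

**2) Global Objective.** For a discount factor $\gamma\in(0,1)$, let

$$
V_\theta^{j,c}(s)=\mathbb E\Big[\sum_{k\ge0}\gamma^kr_k^j\,\Big|\,s_0=s\Big],\qquad
J^{j,c}(\theta)=(1-\gamma)\,\mathbb E_{s\sim\xi_c}V_\theta^{j,c}(s),\qquad
J^j=\frac1C\sum_cJ^{j,c}.
$$

The return in Nourzad et al. is $\gamma/(1-\gamma)$ times ours, which affects only constants. The $d\times M$ matrices $\nabla\mathbf J^c$ and $\nabla\mathbf J$ have columns $\nabla J^{j,c}$ and $\nabla J^j$.

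Let $\nu=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(s_k)$ be the visitation distribution of $\pi_\theta$ at client $c$. Let $\mu=\mu_\theta^c$ be the law of a transition started from $s\sim\nu$. The policy gradient theorem (Sutton et al., 1999) states that

$$
\nabla J^{j,c}(\theta)=\mathbb E_\mu\big[\big(r^j+\gamma V_\theta^{j,c}(s')-V_\theta^{j,c}(s)\big)\psi_\theta(a|s)\big].
\tag{2}
$$

Shifting the series that defines $\nu$ by one index gives

$$
\gamma\,\mathbb E_\mu[y(s')]\le\mathbb E_\mu[y(s)]\quad\text{for every function }y\ge0.
\tag{3}
$$

**3) Performance Metric.** A parameter $\theta$ is *$\epsilon$-Pareto stationary* if $\|\nabla\mathbf J(\theta)\lambda\|^2\le\epsilon$ for some $\lambda\in\Delta_M$. We bound this quantity at the clients' average weight, which also bounds its minimum over $\lambda$.

## 3. The TFIRM Algorithm

We recall Algorithms 2 and 3 of Nourzad et al., with the ascent sign and the smoothing schedule $\eta_t=1/t$ used in their proof. The clients start from a common $\theta_1$ and from weights $\lambda_0^c\in\Delta_M$. At step $t\ge1$, client $c$ draws transitions $x_0,x_1,\dots$ under $\pi_{\theta_t^c}$ and does the following.

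**1) Critic.** It runs projected mini-batch temporal-difference (TD) learning with features $\phi$ on the first $n$ transitions. This gives vectors $w_t^{j,c}$ of norm at most the projection radius $R_w$.

**2) Actor.** From the next $B$ transitions it forms the matrix $G_t^c$ with columns

$$
g_t^{j,c}=\frac1B\sum_{l=n}^{n+B-1}\Big(r_l^j+\big(\gamma\phi(s_l')-\phi(s_l)\big)^\top w_t^{j,c}\Big)\psi_{\theta_t^c}(a_l|s_l).
$$

**3) Regularized MGDA.** It finds a minimizer $\lambda_t^{*,c}$ of $\|G_t^c\lambda\|^2+\frac\beta2\|\lambda\|^2$ over $\Delta_M$ and sets

$$
\lambda_t^c=\Big(1-\frac1t\Big)\lambda_{t-1}^c+\frac1t\,\lambda_t^{*,c}.
\tag{4}
$$

**4) Update and Aggregation.** It sets $\theta_{t+1}^c=\theta_t^c+\alpha G_t^c\lambda_t^c$. If $K$ divides $t$, the server then replaces every local model by the average model.

Define

$$
\bar\theta_t=\frac1C\sum_c\theta_t^c,\qquad\lambda_t=\frac1C\sum_c\lambda_t^c,\qquad\bar g_t=\frac1C\sum_cG_t^c\lambda_t^c.
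$$

Aggregation preserves the average, so $\bar\theta_{t+1}=\bar\theta_t+\alpha\bar g_t$ at every step.

## 4. Theoretical Analysis

### 4.1 Theoretical Setup and Assumptions

We use the four assumptions of Nourzad et al. Each holds for all clients, objectives and parameters.

**Assumption 4.1 (Regularity).** The policy is continuously differentiable in $\theta$ and induces an irreducible, aperiodic chain. Rewards lie in $[0,r_{\max}]$.

Values and returns therefore lie in $[0,V_{\max}]$, where $V_{\max}=r_{\max}/(1-\gamma)$.

**Assumption 4.2 (Linear Function Approximation).** The features satisfy $\|\phi(s)\|\le1$. The stationary mean $\mathbf A$ of $\phi(s)(\gamma\phi(s')-\phi(s))^\top$ along the critic's samples satisfies $w^\top\mathbf Aw\le-\lambda_A\|w\|^2$ for all $w$, where $\lambda_A>0$.

The TD fixed point $w^*$ solves $\mathbf Aw^*+\mathbf h=0$, where $\mathbf h$ is the stationary mean of $r^j\phi(s)$. Thus $\lambda_A\|w^*\|^2\le\mathbf h^\top w^*\le r_{\max}\|w^*\|$. In particular, $w^*$ lies within the projection radius $R_w=2r_{\max}/\lambda_A$.

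**Assumption 4.3 (Boundedness and Smoothness).** We have $\|\psi_\theta\|\le C_\psi$, and $\nabla J^{j,c}$ is $L_J$-Lipschitz.

Put $R=C_\psi(V_{\max}+2R_w)$. Every summand of $g_t^{j,c}$ has norm at most $R$, and this remains true with $w^*$ in place of $w_t^{j,c}$. By (2), also $\|\nabla J^{j,c}\|\le R$.

**Assumption 4.4 (Bounded Heterogeneity).** We have $\|\nabla\mathbf J^c(\theta)-\nabla\mathbf J(\theta)\|_F\le\zeta$.

**Sampling Model.** Let $\mathcal F_t$ be the history before step $t$, and let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. Given $\mathcal F_t$, the clients sample independently. The transitions of client $c$ form a Markov chain with kernel $Q$ and stationary law $\mu=\mu^c_{\theta_t^c}$, and for fixed $\kappa>0$ and $\rho\in(0,1)$,

$$
\sup_x\|Q^k(x,\cdot)-\mu\|_{\rm TV}\le\kappa\rho^k\qquad(k\ge0).
\tag{5}
$$

We put $\tau=\kappa/(1-\rho)$. The original proof uses these same properties: mixing with fixed constants (its Lemma D.1), and independence and sampling from the visitation distribution (its Appendix F.1.1). Our Appendix D verifies them for the standard restart sampler and shows that (1) can fail under a different sampling law.

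**Critic Errors.** Let $w_t^{*,j,c}$ be the TD fixed point at $\theta_t^c$. The parameters $\zeta_{\rm approx}$ and $\varepsilon_{\rm critic}$ are bounds, uniform in $t,j,c$, of the form

$$
\mathbb E_\mu\big|\phi(s)^\top w_t^{*,j,c}-V_{\theta_t^c}^{j,c}(s)\big|^2\le\zeta_{\rm approx},\qquad
\mathbb E_t\|w_t^{j,c}-w_t^{*,j,c}\|^2\le\varepsilon_{\rm critic}.
\tag{6}
$$

Nourzad et al. also write the second condition without the square. That version implies ours up to a factor $2R_w$.

### 4.2 Results and Convergence Analysis

Set $b=2R\tau\rho^n/B$, which bounds the bias of a batch that starts away from stationarity. If batch averages are conditionally unbiased for their $\mu$-means, set $b=0$ instead. Define

$$
\sigma=\underbrace{R\sqrt{\frac{8\tau}{CB}}+b}_{\text{Sampling}}
+\underbrace{2C_\psi\big(\sqrt{\varepsilon_{\rm critic}}+\sqrt{\zeta_{\rm approx}}\big)}_{\text{Critic}}
+\underbrace{2L_JR\alpha K+\zeta}_{\text{Classical Drift}}.
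$$

**Theorem 4.5 (Convergence of TFIRM).** *In the setting of Section 4.1, for every $\beta\ge0$, $0<\alpha\le1/L_J$ and $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathbf J(\bar\theta_t)\lambda_t\|^2\le\Big(\frac{2V_{\max}}\alpha+4R^2\Big)\frac{1+\log T}T+\sigma^2.
\tag{7}
$$

*For $T\ge2$, the right side is*

$$
\mathcal O\Big(\frac{\log T}{\alpha T}+\frac1{CB}+\zeta_{\rm approx}+\varepsilon_{\rm critic}+\zeta^2+\alpha^2K^2\Big),
\tag{8}
$$

*and (1) holds, in each of the following cases:*

1. *the batches are conditionally unbiased;*
2. *the critic uses $n=\Omega(1/\varepsilon_{\rm critic})$ transitions;*
3. *the step size satisfies $\alpha\ge1/(L_JKB)$.*

*The implied constants do not depend on $M,\beta,C,B,K,\alpha$ or $T$.*

**Proof:** See Appendix B.

Any one of the three cases recovers the original theorem. Case 1 is how the original proof treats the batches. Case 2 holds for the critic budget prescribed in its Lemma D.2. Case 3 can always be arranged, since that theorem leaves the step size to be chosen.

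**Remark 4.6 (Role of Regularization).** The proof uses only that $\lambda_t^{*,c}\in\Delta_M$. It therefore also covers unregularized, inexact and preference-weighted solvers. What matters is the smoothing step (4). The PPO implementation of FIRM omits this step, and we make no claim about it or about the benefits of regularization observed there.

**Comparing to Nourzad et al. (2025).** Their proof isolates the term $\frac1C\sum_cG_t^c(\lambda_t^c-\lambda_t)$ and takes norms client by client. This loses the cancellation $\sum_c(\lambda_t^c-\lambda_t)=0$. They then need a perturbation theorem for strongly convex programs, estimates on Gram matrices, a recursion for pairwise weight differences, and a bound on pairwise gradient differences. Identity (9) below replaces all four.

Their last estimate contains the *sum* $M^{3/2}\beta^{-1}(B^{-1/2}+\alpha K+\zeta+\cdots)$, which does not by itself give the *product* displayed in (1). Bound (8) gives (1) as displayed. It also answers the question in their Remark 4.7 of whether the dependence on $M$ is tight: no dependence on $M$ is needed.

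**Proof Sketch.** Put $D_t^c=G_t^c-\nabla\mathbf J(\bar\theta_t)$. Since $\lambda_t$ is the average of the $\lambda_t^c$,

$$
\bar g_t-\nabla\mathbf J(\bar\theta_t)\lambda_t=\frac1C\sum_cD_t^c\lambda_t^c.
\tag{9}
$$

By (4), all but a $1/t$ fraction of each weight vector is fixed before the current samples are drawn. For fixed weights, the mean square of (9) is convex in the weights, so it is largest when every client selects a single objective. The following lemma handles that case, and the usual smoothness argument finishes the proof.

**Lemma 4.7 (One Objective per Client).** *For every $t$ and all fixed $j_1,\dots,j_C\in[M]$,*

$$
\mathbb E_t\Big\|\frac1C\sum_c\big(g_t^{j_c,c}-\nabla J^{j_c}(\bar\theta_t)\big)\Big\|^2\le\sigma^2.
$$

**Proof:** See Appendix C.

## 5. Conclusion

The convergence bound for TFIRM follows from the slow movement of each client's weights, whether or not the clients agree. Linearity cancels the disagreement, and convexity removes the dependence on the number of objectives. Explaining the observed benefit of regularization for unsmoothed weights remains a separate problem.

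## Appendix A. Related Work

**1) Centralized Multi-Objective Optimization.** Smoothing the weights to weaken their correlation with gradient noise is an idea of Zhou et al. (2022). Zhou et al. (2024) use it for a single actor-critic agent and obtain a rate independent of $M$. Apart from FIRM itself, theirs is the closest analysis, and our telescoping step is a form of the summation by parts used in both. Chen et al. (2023) distinguish convergence to Pareto stationarity from tracking the MGDA direction, a distinction that underlies Remark 4.6.

Chen (2026) gives a short analysis of stochastic MGDA that also avoids comparing solutions of the subproblem. It treats one machine, uses the exact unregularized MGDA direction, and has a variance term linear in $M$.

**2) Federated Multi-Objective Optimization.** In Yang et al. (2023), Askin et al. (2024) and Dehghanpour et al. (2026), the server chooses one weight vector, so clients cannot disagree. What we add is the treatment of client-specific weights through identity (9) and the reduction to one objective per client.

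**3) Federated Optimization and RL Theory.** The averaged iterate and its drift bound come from the analysis of local SGD (Stich, 2019; Yu et al., 2019). The split into critic, sampling and approximation errors follows Xu et al. (2020), as does the covariance estimate for a Markovian batch. We prove the versions we need in Appendix C.

## Appendix B. Main Proof

Write $v_t=\nabla\mathbf J(\bar\theta_t)\lambda_t$ and $H_T=\sum_{t=1}^T1/t\le1+\log T$.

### B.1 Bounding the Direction Error

Substituting (4) into (9) gives

$$
\bar g_t-v_t=\Big(1-\frac1t\Big)\frac1C\sum_cD_t^c\lambda_{t-1}^c+\frac1t\cdot\frac1C\sum_cD_t^c\lambda_t^{*,c}.
$$

The columns of $D_t^c$ have norm at most $2R$, so the second average has norm at most $2R$.

For the first average, consider the function

$$
(p^1,\dots,p^C)\longmapsto\mathbb E_t\Big\|\frac1C\sum_cD_t^cp^c\Big\|^2
$$

on the polytope $(\Delta_M)^C$. It is convex, so it attains its maximum at a vertex. At a vertex each $p^c$ is a coordinate vector, and Lemma 4.7 bounds the value by $\sigma^2$. The weights $\lambda_{t-1}^c$ are $\mathcal F_t$-measurable, so we may substitute them for the $p^c$. Convexity of $\|\cdot\|^2$ now gives

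$$
\mathbb E_t\|\bar g_t-v_t\|^2\le\sigma^2+\frac{4R^2}t.
\tag{10}
$$

### B.2 Bounding the Telescopic Sum

On each sample path, the function $\lambda_t^\top\mathbf J(\cdot)$ is $L_J$-smooth. Since $\alpha L_J\le1$,

$$
\lambda_t^\top\mathbf J(\bar\theta_{t+1})-\lambda_t^\top\mathbf J(\bar\theta_t)
\ge\alpha\langle v_t,\bar g_t\rangle-\frac\alpha2\|\bar g_t\|^2
=\frac\alpha2\big(\|v_t\|^2-\|\bar g_t-v_t\|^2\big).
\tag{11}
$$

Let $\Phi_t=\lambda_{t-1}^\top\mathbf J(\bar\theta_t)\in[0,V_{\max}]$. Returns are nonnegative, so (4) gives $\lambda_t^\top\mathbf J(\bar\theta_t)\ge(1-1/t)\Phi_t$. The left sides of (11) therefore sum to at most

$$
\sum_{t=1}^T\Big(\Phi_{t+1}-\Big(1-\frac1t\Big)\Phi_t\Big)=\Phi_{T+1}+\sum_{t=2}^T\frac{\Phi_t}t\le V_{\max}H_T.
$$

Taking expectations and using (10), we obtain

$$
\sum_{t=1}^T\mathbb E\|v_t\|^2\le\frac{2V_{\max}}\alpha H_T+4R^2H_T+T\sigma^2.
$$

Dividing by $T$ proves (7).

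### B.3 Final Convergence Rate

Since $4R^2\le4R^2/(\alpha L_J)$, the right side of (7) is (8) plus $\mathcal O(b^2)$. The extra term is absorbed in each case:

1. Here $b=0$.
2. Since $n\rho^n\le\sum_{k<n}\rho^k\le1/(1-\rho)$, we have $b^2=\mathcal O(1/n)=\mathcal O(\varepsilon_{\rm critic})$.
3. Since $1/B\le L_J\alpha K$, we have $b^2=\mathcal O(\alpha^2K^2)$.

Finally, (8) implies (1) when $\zeta_{\rm approx}$ and $\varepsilon_{\rm critic}$ are at most $1$. If either exceeds $1$, then (1) follows from $\|v_t\|\le R$. $\square$

## Appendix C. Utility Lemma

**Proof of Lemma 4.7.** Condition on $\mathcal F_t$. For client $c$, abbreviate $j=j_c$, $\theta=\theta_t^c$ and $w^*=w_t^{*,j,c}$. Define

$$
f_c(x)=\big(r^j+(\gamma\phi(s')-\phi(s))^\top w^*\big)\psi_\theta(a|s),\qquad
\hat f_c=\frac1B\sum_{l=n}^{n+B-1}f_c(x_l).
$$

The function $f_c$ is determined by $\mathcal F_t$, and $\|f_c\|\le R$. Split the client's error as

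$$
g_t^{j,c}-\nabla J^j(\bar\theta_t)
=\underbrace{g_t^{j,c}-\hat f_c}_{\text{Critic}}
+\underbrace{\hat f_c-\mathbb E_\mu f_c}_{\text{Sampling}}
+\underbrace{\mathbb E_\mu f_c-\nabla J^{j,c}(\theta)}_{\text{Approximation}}
+\underbrace{\nabla J^{j,c}(\theta)-\nabla J^j(\bar\theta_t)}_{\text{Drift}}.
$$

We bound the client average of each part in the norm $(\mathbb E_t\|\cdot\|^2)^{1/2}$.

**1) Critic.** On every sample path, $\|g_t^{j,c}-\hat f_c\|\le2C_\psi\|w_t^{j,c}-w^*\|$. By (6), this part contributes at most $2C_\psi\sqrt{\varepsilon_{\rm critic}}$.

**2) Sampling.** Put $u=f_c-\mathbb E_\mu f_c$ and $Z_c=\hat f_c-\mathbb E_\mu f_c$. Then $\|u\|\le2R$, and (5) gives $\|Q^ku(x)\|\le2R\kappa\rho^k$ for all $x$. Conditioning on $x_0$, we get

$$
\|\mathbb E_tZ_c\|\le\frac1B\sum_{l\ge n}2R\kappa\rho^l=\frac{2R\tau\rho^n}B.
$$

For unbiased batches $\mathbb E_tZ_c=0$, so in either case $\|\mathbb E_tZ_c\|\le b$. Conditioning on the earlier sample of each pair in the batch, we get

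$$
\mathbb E_t\|Z_c\|^2=\frac1{B^2}\sum_{l,m}\mathbb E_t\langle u(x_l),u(x_m)\rangle\le\frac1{B^2}\sum_{l,m}4R^2\kappa\rho^{|l-m|}\le\frac{8R^2\tau}B.
$$

The $Z_c$ are conditionally independent, so their variances add:

$$
\mathbb E_t\Big\|\frac1C\sum_cZ_c\Big\|^2\le\frac1{C^2}\sum_c\mathbb E_t\|Z_c\|^2+\Big\|\frac1C\sum_c\mathbb E_tZ_c\Big\|^2\le\frac{8R^2\tau}{CB}+b^2.
$$

This part contributes at most $R\sqrt{8\tau/(CB)}+b$.

**3) Approximation.** Let $e(s)=\phi(s)^\top w^*-V_\theta^{j,c}(s)$. By (2), this part equals $\mathbb E_\mu[(\gamma e(s')-e(s))\psi_\theta(a|s)]$. By (3) and (6), its norm is at most

$$
2C_\psi\,\mathbb E_\mu|e(s)|\le2C_\psi\sqrt{\zeta_{\rm approx}}.
$$

**4) Drift.** Each local step has length at most $\alpha R$. Every local model, and hence their average, is therefore within $\alpha RK$ of the last common model. Thus $\|\theta-\bar\theta_t\|\le2\alpha RK$. By Assumptions 4.3 and 4.4, this part has norm at most $2L_JR\alpha K+\zeta$.

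The four contributions sum to $\sigma$, and Minkowski's inequality completes the proof. $\square$

## Appendix D. Discussion of the Sampling Model

This appendix explains the sampling model of Section 4.1. The proof above does not use it.

**A sampler that satisfies the model.** After recording $(s,a,r,s')$, start the next transition from $s'$ with probability $\gamma$, and from a fresh draw of $\xi_c$ otherwise (Konda, 2002; Xu et al., 2020). Clients use independent randomness. If $P_\theta$ is the client's state kernel under $\pi_\theta$, then $\nu=(1-\gamma)\xi_c+\gamma\nu P_\theta$, so $\mu$ is stationary. Two copies of the chain that share their restarts can be coupled to agree from the first restart onward. Hence (5) holds for every policy with $\kappa=1$ and $\rho=\gamma$.

**Why the sampling law matters.** Zhou et al. (2024) state (2) with the stationary law of the chain without restarts. Whenever that form of (2) holds, our proof applies unchanged with that law as $\mu$, because (3) is immediate for a stationary law. Some such link between samples and gradients is necessary for (1), as the following example shows.

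Take $M=C=K=1$, states and actions in $\{0,1\}$, initial state $0$, and tabular features. Let the next state be uniform regardless of the current state and action. Let the reward be $\mathbf 1\{a\ne s\}$, and let $\pi_\theta(1|s)=p(\theta)$ be the logistic function. Assumptions 4.1–4.4 hold with $\zeta=\zeta_{\rm approx}=0$, and

$$
J(\theta)=(1-\gamma)p(\theta)+\gamma/2.
$$

Without restarts, the stationary mean of an actor sample is $\frac12p'(\theta)-\frac12p'(\theta)=0$ for every critic. Start from $\theta_1=0$, fix $\alpha$ and $T$, and let $B\to\infty$ and $\varepsilon_{\rm critic}\to0$. All $T$ iterates tend to $0$ in probability, so the left side of (1) tends to $(1-\gamma)^2/16$. The right side tends to $\mathcal O(\log T/(\alpha T)+\alpha^2)$, which is arbitrarily small for $\alpha=T^{-1/3}$ and large $T$. Thus (1) fails for this sampler, and it must be read with the visitation distribution, as in the original proof.
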